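# A Step-Size Ratio Independent of the Dataset for Learning Generative Models with Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can be fitted to $n$ data points by gradient descent on its parameters and gradient ascent on the dual potential of an optimal transport problem. We ask how much faster than the generator the potential has to move. We first show on synthetic examples that training can cycle when the ratio of the two speeds is too small, and that a ratio of order $n^2$ may be required. We then prove that for a smooth generator with a Gaussian latent variable the ratio $300L^2$ is always enough, where $L$ bounds the costs and their second derivatives. This value does not depend on $n$, on the dimensions, or on the entropic regularization $\lambda\in[0,L]$. It covers singular generated measures, for which the usual gradient formula can fail. Finally, we show that a stochastic algorithm with one dual update per generator update approaches an $\varepsilon$-critical point in $O(n\varepsilon^{-4})$ iterations.

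## 1 Introduction

Wasserstein GANs [1] minimize an optimal transport cost between a generated distribution and a dataset. This cost is a maximum over dual potentials, so two optimizations run together, and their relative speed has to be chosen.

**Training with a dual potential.** Houdard, Leclaire, Papadakis and Rabin [16] showed that the formula used to differentiate the transport cost can fail at every parameter, and they observed oscillations on their counterexample. They restored the formula by entropic regularization and trained a generator with the semi-discrete dual ascent of [11]. Their experiments use far fewer dual steps per generator step than there are data points, although they expect the appropriate number to depend on the size of the dataset. This leaves two questions. Must the dual ascent get faster as the dataset grows? Must it get faster as the regularization vanishes and the gradient formula is lost?

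**Time scales in descent-ascent methods.** Existing analyses do not settle these questions. The result of [20] requires an accurate dual solution at each step, with constants that degenerate as $\lambda\to0$. The two time-scale rule of [15] lets the step-size ratio tend to infinity. The finite ratios of [9] are local and depend on the equilibrium.

For smooth problems that are strongly concave, or satisfy a Polyak–Łojasiewicz inequality, global guarantees use a ratio of the order of the squared condition number [18, 21]. This order is necessary in the latter class [14]. In our problem the smoothness constant can be of order $1/\lambda$. For merely concave problems, the ratio of [18] grows with the required accuracy and the stochastic complexity is $O(\varepsilon^{-8})$. That analysis also needs weak convexity in the generator parameter, which fails for $\lambda=0$. Rates for the unregularized dual ascent are given in [10], for a fixed source measure.

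In this work we show that, for smooth generators, the answer to both questions is no. The reason is a concavity property that comes from the latent space and holds jointly in the parameter and the potential.

**Problem statement.** Let $\zeta$ be a probability measure on $\mathbf R^k$, let $g_\theta$ be a generator with $\theta\in\mathbf R^d$, and let $\nu=\frac1n\sum_i\delta_{y_i}$. For a cost $c$, set $c_i(\theta,z)=c(g_\theta(z),y_i)$. For $\lambda\ge0$ and $x=(\theta,\psi)\in\mathbf R^d\times\mathbf R^n$, define

$$\varphi_x(z)=\min_{p}\ \sum_ip_i\big(c_i(\theta,z)-\psi_i+\lambda\log(np_i)\big),\tag{1}$$

where $p$ runs over probability vectors. This is the $c,\lambda$-transform of $\psi$, evaluated at $g_\theta(z)$. For $\lambda>0$ the minimizer is $p_i=\frac1ne^{(\psi_i+\varphi_x-c_i)/\lambda}$. For $\lambda=0$ the minimizers are the vectors supported on $\operatorname{argmin}_i(c_i-\psi_i)$.

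The transport cost between $g_\theta\sharp\zeta$ and $\nu$ is

$$W(\theta)=\max_\psi F(\theta,\psi),\qquad F(x)=\int\varphi_x\,d\zeta+\frac1n\sum_i\psi_i ,$$

and a maximizer is called a Kantorovich potential.

An *assignment* at $x$ is a measurable choice $z\mapsto p(z)$ of minimizers in (1). It determines the mass received by each data point and the direction returned by back-propagation:

$$m_i(p)=\int p_i\,d\zeta,\qquad G(p)=\int\sum_ip_i\nabla_\theta c_i\,d\zeta .$$

The descent-ascent flow with ratio $\gamma>0$ is

$$\dot\theta=-G(p),\qquad \dot\psi_i=\gamma\,\big(1-n\,m_i(p)\big).\tag{2}$$

A solution is a locally absolutely continuous curve that satisfies (2) at almost every time, for some assignment at the current point. The dual gradient is taken for the $L^2(\nu)$ norm $\|u\|^2=\frac1n\sum_iu_i^2$. With this normalization the flow is unchanged when all data points are duplicated, so different values of $n$ can be compared. For the Euclidean gradient in $\psi$, the ratio of step sizes is $n\gamma$.

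**Hypothesis 1.** *The measure $\zeta$ has a density $e^{-U}$ with $U(z)-|z|^2/2$ convex. There is $L>0$ such that $0\le\lambda\le L$ and each $c_i$ is $\mathscr C^2$ on $\mathbf R^d\times\mathbf R^k$, with*

$$0\le c_i\le L,\qquad \nabla^2_{(\theta,z)}c_i\le L\,\mathrm{Id}.$$

This holds for a standard Gaussian $\zeta$, a smooth nonnegative cost, data in a fixed compact set, and a generator that is bounded together with its first two derivatives. The constant $L$ is then the same for all datasets. Any smooth network has such bounds once its weights and inputs are passed through $\tanh$. Nothing is assumed about the rank of $g_\theta$, so the generated measure may be a Dirac mass.

We measure convergence by

$$\mathcal E(\theta,\psi)=\max_{\theta'}\Big[W(\theta')-\tfrac{3L}2|\theta'-\theta|^2\Big]-F(\theta,\psi).\tag{3}$$

Proposition 3 shows that $\mathcal E$ controls the duality gap and the distance to an almost critical point of $W$. We also set

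$$\Psi=\Big\{\psi\in\mathbf R^n:\ \sum_i\psi_i=0,\ \ \max_i\psi_i-\min_i\psi_i\le2L\Big\}.$$

**Theorem 1.** *Assume Hypothesis 1 and let $\gamma\ge300L^2$. Every solution $x_t=(\theta_t,\psi_t)$ of (2) with $\psi_0\in\Psi$, for instance $\psi_0=0$, satisfies*

$$\int_0^\infty\mathcal E(x_t)\,dt\le1\qquad\text{and}\qquad\mathcal E(x_t)\to0 .$$

*Each of its limit points consists of a Clarke critical point of $W$ and an associated Kantorovich potential.*

**Outline.** Section 2 gives two examples, which show that the order $L^2$ is optimal and that regularity in $z$ cannot be dropped. Section 3 proves the joint concavity inequality. Section 4 deduces Theorem 1 and extends it to a stochastic algorithm and to continuous data distributions.

## 2 Case study on two synthetic examples

In this section $\lambda=0$ and $c(x,y)=|x-y|^2$. Section 2.1 determines the critical ratio for the counterexample of [16]. Section 2.2 links many copies of that example into a chain.

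### 2.1 One Dirac mass and two data points

Take $g_\theta\equiv\theta\in\mathbf R$, $y_1=-\frac12$ and $y_2=\frac12$. This is the example of [16], restricted to the line through the data. Put $X=2\theta$, $\beta=\psi_2-\psi_1$ and $s=m_2-m_1$. Since $(c_1-\psi_1)-(c_2-\psi_2)=X+\beta$, the flow becomes

$$\dot X=2(s-X),\qquad\dot\beta=-2\gamma s,\qquad s\in\operatorname{Sign}(X+\beta),\tag{4}$$

where $\operatorname{Sign}(0)=[-1,1]$.

**Proposition 1.** *If $\gamma>1$, every solution of (4) tends to $(0,0)$. If $0<\gamma<1$, there is a periodic solution with $\max|X|=\max|\beta|=\rho$, where $\rho$ is the positive root of $\rho=\tanh(\rho/\gamma)$.*

*Proof.* Let $a=X+\beta$. At almost every time $\frac d{dt}|a|=s\dot a$, because $\dot a=0$ almost everywhere on $\{a=0\}$. Hence

$$\frac d{dt}\Big(\frac{X^2}4+\frac{|a|}2\Big)=-X^2-(\gamma-1)s^2 .$$

For $\gamma>1$, both $X^2$ and $s^2$ are therefore integrable in time. The functions $X$ and $a$ are Lipschitz, and $s^2=1$ wherever $a\neq0$. So $X$ and $a$ tend to zero.

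For $\gamma<1$, start from $(-\rho,\rho)$ with $s=1$, so that

$$X=1-(1+\rho)e^{-2t},\qquad\beta=\rho-2\gamma t .$$

At time $T=\rho/\gamma$ we have $e^{-2T}=(1-\rho)/(1+\rho)$, and the state is $(\rho,-\rho)$. The function $a$ is strictly concave and vanishes at $0$ and $T$. It is thus positive in between, which agrees with $s=1$. The symmetry $(X,\beta,s)\mapsto-(X,\beta,s)$ completes the orbit. ∎

Fix a smooth compactly supported function $h$ with $|h|\le1$ and $h(\theta)=\theta$ on $[-\frac12,\frac12]$. Taking $g_\theta\equiv h(\theta)$ preserves the periodic orbit. If we also multiply the cost by $A>0$, Hypothesis 1 holds with $L=C_0A$ for an absolute constant $C_0$, and there is a periodic orbit for every $\gamma<A^2$. The ratio in Theorem 1 is therefore optimal up to an absolute factor.

### 2.2 A chain of $n$ data points

We now keep the bounds in $\theta$ and give up regularity in $z$. The mechanism is the passage of mass along a chain of cells, which also makes the stability estimate of [3] sharp in $n$.

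**Proposition 2.** *Let $n\ge2$ and $0<\gamma<(n^2-1)/3$. There are $n$ data points and a generator, with all $c_i$ and $|\partial_\theta^2c_i|$ bounded by an absolute constant, for which (2) has a periodic solution along which $W-F$ does not tend to zero.*

*Proof.* Let $(e_i)$ be the canonical basis of $\mathbf R^n$. Put $t_i=(-1)^i/2$ and $y_i=(e_i,t_i)$. For $0\le j\le n$ let $f_j=2j(n-j)/n^3$, so that $f_j\le\frac1{2n}$. Given $0<\epsilon\le1$, let the generated measure have

- a fixed atom of mass $\frac1n-f_{i-1}-f_i$ at $(e_i,0)$, for $1\le i\le n$;
- a moving atom of mass $2f_j$ at $\big(\frac12(e_j+e_{j+1}),\ \epsilon h(\theta)(t_{j+1}-t_j)\big)$, for $1\le j<n$.

A step function of a Gaussian variable produces this measure, and the required bounds hold.

In a neighborhood of $(\theta,\psi)=(0,0)$ that does not depend on $\epsilon$, fixed atom $i$ is assigned to $y_i$, and moving atom $j$ to $y_j$ or $y_{j+1}$. Consider potentials $\psi=\beta u$ with $u_i=i-\frac{n+1}2$, and put $X=2\epsilon\theta$. At every moving atom,

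$$(c_j-\psi_j)-(c_{j+1}-\psi_{j+1})=X+\beta .$$

When $X+\beta$ is nonzero with sign $s$, we obtain

$$m_i=\frac1n+s(f_{i-1}-f_i)=\frac1n+\frac{4s}{n^3}u_i,\qquad G=\epsilon\omega(X-s),\qquad\omega:=\sum_j2f_j=\frac{2(n^2-1)}{3n^2}.$$

The flow thus preserves the form $\psi=\beta u$ and reads $\dot X=2\epsilon^2\omega(s-X)$, $\dot\beta=-4\gamma s/n^2$. After a linear change of time, this is (4) with ratio

$$\tilde\gamma=\frac{3\gamma}{\epsilon^2(n^2-1)} .$$

Let $\epsilon$ decrease to $\sqrt{3\gamma/(n^2-1)}$, which is less than $1$. Then $\tilde\gamma$ increases to $1$, so the amplitude $\rho$ in Proposition 1 tends to zero. The periodic orbit eventually lies in the neighborhood above, where it solves (2). Whenever $X+\beta\ne0$, the function $F$ is differentiable and $m$ is not uniform, so $F<W$. ∎

## 3 Joint concavity of the semi-dual function

In this section we prove the inequality that rules out the chain under Hypothesis 1. Section 3.1 collects elementary facts, and Section 3.2 proves the inequality.

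### 3.1 Notation and first properties

Hypothesis 1 is assumed from now on. Dividing $c$, $\lambda$ and $\psi$ by $L$, multiplying time by $L$ and dividing $\gamma$ by $L^2$ reduces every statement to the case $L=1$. **All lemmas and proofs are written for $L=1$.**

We write $E=\mathbf R^d\times\Psi$ and use the scalar product $\langle(\xi,u),(\xi',u')\rangle=\xi\cdot\xi'+\frac1n\sum_iu_iu_i'$. Let

$$S(x)=\big\{\big(G(p),\ \mathbf 1-n\,m(p)\big):\ p\text{ is an assignment at }x\big\}.$$

**Lemma 1.**

*(a) We have $|\nabla_\theta c_i|\le\sqrt2$, $0\le W\le1$, and $|\varphi_x(z)-\varphi_x(z')|\le1$.*

*(b) The function $(x,z)\mapsto\varphi_x(z)-\frac12|\theta|^2-\frac12|z|^2$ is concave. If $p$ is an assignment at $x$ and $w=(\xi,u)$, then*

$$\varphi_{x+w}\le\varphi_x+\ell+\tfrac12|\xi|^2,\qquad\ell:=\sum_ip_i\,(\nabla_\theta c_i\cdot\xi-u_i).\tag{5}$$

*(c) The set $S(x)$ is convex and compact, and the directional derivatives of $F$ are $F'(x;w)=\min_{v\in S(x)}\langle v,w\rangle$.*

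*(d) Let $m$ be a probability vector with entries in $[\frac3{4n},\frac3{2n}]$. For every $\theta$, the function $\psi\mapsto\int\varphi_{(\theta,\psi)}\,d\zeta+m\cdot\psi$ attains its maximum over $\mathbf R^n$ at a point of $\Psi$.*

*Proof.* (a) The Hessian bound gives $0\le c_i(\theta-\nabla_\theta c_i,z)\le1-\frac12|\nabla_\theta c_i|^2$. We have $F(\theta,0)\ge0$, and the uniform vector in (1) gives $F\le1$. The last bound follows from (1) and $|c_i(\theta,z)-c_i(\theta,z')|\le1$.

(b) By (1), this function is a minimum of concave functions. To obtain (5), use $p(z)$ as a competitor in (1) at $x+w$.

(c) The assignments form a bounded closed convex subset of $L^2(\zeta;\mathbf R^n)$, which is weakly compact. The set $S(x)$ is its image under a continuous affine map. For $\lambda>0$, we differentiate under the integral. For $\lambda=0$, the directional derivative of $\varphi_x(z)$ is the minimum of $\nabla_\theta c_i\cdot\xi-u_i$ over the minimizing indices in (1). Choosing the first index that attains this minimum defines an assignment, and dominated convergence gives the formula.

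(d) The function is unchanged when a constant is added to $\psi$, and it is at most $1+\lambda\log n-\max_i\psi_i+m\cdot\psi$. It therefore has a maximizer with zero mean. By (c) and separation of convex sets, some assignment at this maximizer has $m(p)=m$. If $\lambda=0$, then $m_j>0$ forces $\psi_i-\psi_j\le1$. If $\lambda>0$, integrating $p_i\ge e^{(\psi_i-\psi_j-1)/\lambda}p_j$ gives $\psi_i-\psi_j\le1+\lambda\log2\le2$. ∎

By (b) and (c), $S(x)-(\theta,0)$ is the superdifferential of the concave function $F-\frac12|\theta|^2$. Hence $S$ is upper semicontinuous. It is also bounded, so (2) has a global solution from every initial point [2, Chapter 2].

### 3.2 Strong concavity of $F$

We can now state the main estimate.

**Theorem 2.** *Let $x$ and $x+w$ belong to $E$, with $w=(\xi,u)$. Let $p$ be any assignment at $x$, with masses $m$ and associated vector $v\in S(x)$. Then*

$$F(x+w)\le F(x)+\langle v,w\rangle+L|\xi|^2-\frac1{50L}\operatorname{Var}_m(u).\tag{6}$$

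The proof relies on Prékopa's theorem [19]: if $f(x,z)$ is log-concave, then $x\mapsto\int f(x,z)\,dz$ is log-concave.

For a fixed cost, strong concavity in $\psi$ was obtained by an exponential change of measure in [8]. Arguments based on the Prékopa–Leindler inequality were then developed in [7, 4, 17]. Step 1 below follows that idea. The additional point is that $\theta$ can be included among the concave variables, with an error that does not involve $1/\lambda$.

*Proof of Theorem 2.* Put $\delta=\varphi_{x+w}-\varphi_x$ and $b=\ell+\frac12|\xi|^2-\delta$. Then $b\ge0$ by (5), and

$$B:=\int b\,d\zeta=F(x)+\langle v,w\rangle+\tfrac12|\xi|^2-F(x+w).$$

We have to prove that $\operatorname{Var}_m(u)\le50\,(B+\frac12|\xi|^2)$.

*Step 1: the variance of $\delta$.* For $t\in[0,1]$, let $\zeta_t$ be the probability measure proportional to $e^{\varphi_x+t\delta}\zeta$. By Lemma 1(a), the exponent oscillates by at most $1$, so

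$$e^{-1}\zeta\le\zeta_t\le e\,\zeta .$$

By Lemma 1(b), Hypothesis 1 and Prékopa's theorem, the function

$$K(x)=\log\int e^{\varphi_x}\,d\zeta-\tfrac12|\theta|^2$$

is concave. Thus $K(x+w)-K(x)\le\big(K(x+tw)-K(x)\big)/t$ for $0<t\le1$. Bound the right-hand side by (5) applied to $tw$, and let $t\to0$. Since $\ell$ is bounded, this gives

$$\log\int e^{\delta}\,d\zeta_0\le\int\ell\,d\zeta_0+\tfrac12|\xi|^2=\int(\delta+b)\,d\zeta_0 .$$

The function $\Lambda(t)=\log\int e^{t\delta}d\zeta_0$ satisfies $\Lambda(0)=0$ and $\Lambda''(t)=\operatorname{Var}_{\zeta_t}(\delta)\ge e^{-1}\operatorname{Var}_\zeta(\delta)$. Therefore

$$\frac1{2e}\operatorname{Var}_\zeta(\delta)\le\Lambda(1)-\Lambda'(0)\le\int b\,d\zeta_0\le eB.\tag{7}$$

*Step 2: the residuals.* Set

$$r_i(z)=c_i(\theta+\xi,z)-c_i(\theta,z)-u_i-\delta(z).$$

The Hessian bound gives $\sum_ip_ir_i\le b$. By (1), $\delta$ lies between the smallest and the largest of the numbers $r_i+\delta$. These numbers differ by at most $6$, because the costs lie in $[0,1]$ and $u$ oscillates by at most $4$. Hence $|r_i|\le6$.

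If $\lambda=0$, then $r_i\ge0$ whenever $p_i>0$, so $\sum_ip_ir_i^2\le6b$. If $\lambda>0$, then $\sum_ip_ie^{-r_i/\lambda}=1$. The elementary inequality $e^{-a}-1+a\ge a^2/(2+|a|)$ then yields

$$\sum_ip_ir_i=\lambda\sum_ip_i\Big(e^{-r_i/\lambda}-1+\frac{r_i}\lambda\Big)\ge\sum_i\frac{p_ir_i^2}{2\lambda+6}.$$

In both cases,

$$\int\sum_ip_ir_i^2\,d\zeta\le8B.\tag{8}$$

*Step 3: conclusion.* Take standard deviations in the identity

$$u_i=\big(c_i(\theta+\xi,z)-c_i(\theta,z)\big)-\delta(z)-r_i(z)$$

under the probability measure $p_i(z)\zeta(dz)$, whose marginals are $\zeta$ and $m$. Lemma 1(a), (7) and (8) give

$$\operatorname{Var}_m(u)^{1/2}\le\sqrt2\,|\xi|+\sqrt2\,(e+2)\sqrt B .$$

By the Cauchy–Schwarz inequality, $\operatorname{Var}_m(u)\le\big(4+2(e+2)^2\big)\big(\frac12|\xi|^2+B\big)$. The first factor is less than $50$. ∎

**Discussion.** Let $\psi,\psi'\in\Psi$ be Kantorovich potentials at $\theta$ and $\theta+\xi$, and choose $p$ with uniform masses. Then (6) reads

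$$\|\psi'-\psi\|^2\le50L\,\big(W(\theta)+G(p)\cdot\xi+L|\xi|^2-W(\theta+\xi)\big).$$

This quantifies the continuity of potentials proved in [16, Lemma 2], and it remains valid for $\lambda=0$. The potential can move quickly only where $W$ is sharply concave. At a global minimizer of $W$, the inequality forces $G(p)=0$ and gives $\|\psi'-\psi\|\le\sqrt{50}\,L|\xi|$, whatever the dataset.

## 4 Learning a generative model with a fixed ratio

Inequality (6) involves the current masses $m$, and many of them may vanish during training. In Section 4.1 we avoid this difficulty by applying (6) at an auxiliary point where all masses are close to $1/n$. Sections 4.2, 4.3 and 4.4 then treat the flow, a stochastic algorithm, and continuous data.

### 4.1 A Lyapunov function

For $0\le\alpha\le\frac1{100}$, define

$$q(\xi,u)=-\tfrac32|\xi|^2+\tfrac\alpha2\|u\|^2,\qquad V_\alpha(x)=\max_{x'\in E}\ \big[F(x')+q(x-x')\big].$$

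The maximum is attained, because $F\le1$ is continuous and $\Psi$ is compact. Using an envelope as a Lyapunov function for a nonsmooth stochastic method is the approach of [6]. The function $V_\alpha$ also resembles the saddle envelope studied in [13]. Here, however, both signs of the quadratic term are reversed and we maximize in both variables. Theorem 2 is what compensates for the convex term in $\psi'$.

**Lemma 2.** *Let $x\in E$ and let $\hat x=(\hat\theta,\hat\psi)$ attain $V_\alpha(x)$. For every $x'=(\theta',\psi')\in E$,*

$$F(x')+q(x-x')\le V_\alpha(x)-\tfrac12|\theta'-\hat\theta|^2-\tfrac1{100}\|\psi'-\hat\psi\|^2.\tag{9}$$

*Proof.* Put $\hat m=\frac1n\big(\mathbf 1+\alpha(\hat\psi-\psi)\big)$. The vector $\hat\psi-\psi$ has zero mean and entries in $[-4,4]$. So $\hat m$ is a probability vector with entries in $[\frac3{4n},\frac3{2n}]$.

In the definition of $V_\alpha(x)$, replace the convex function $\frac\alpha2\|\psi'-\psi\|^2$ by its tangent at $\hat\psi$. This lowers the objective and leaves its value at $\hat x$ unchanged. Hence $\hat x$ maximizes

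$$x'\mapsto\int\varphi_{x'}\,d\zeta+\hat m\cdot\psi'-\tfrac32|\theta'-\theta|^2$$

over $E$. By Lemma 1(d), it maximizes this function over the whole space.

By Lemma 1(c) and separation, there is $v\in S(\hat x)$ such that $\langle v,w\rangle+Dq(\hat x-x)[w]=0$ for all $w$. The corresponding assignment has masses $\hat m$.

Write $x'-\hat x=(\xi,u)$. Since $u$ has zero mean, $\operatorname{Var}_{\hat m}(u)\ge\frac34\|u\|^2$. Apply Theorem 2 at $\hat x$ and expand the quadratic form $q$. The linear terms cancel, and we get

$$F(x')+q(x-x')\le V_\alpha(x)+|\xi|^2-\tfrac3{200}\|u\|^2+q(\xi,u).$$

This implies (9), since $\alpha/2\le\frac1{200}$. ∎

The case $\alpha=0$ explains the error (3). We denote the Clarke subdifferential [5] by $\partial W$.

**Proposition 3.** *For $x=(\theta,\psi)\in E$, we have $0\le W(\theta)-F(x)\le\mathcal E(x)$. Moreover, there are a parameter $\bar\theta$ and a Kantorovich potential $\bar\psi$ at $\bar\theta$ such that*

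$$\frac L2|\theta-\bar\theta|^2+\frac1{100L}\|\psi-\bar\psi\|^2\le\mathcal E(x),\qquad\operatorname{dist}\big(0,\partial W(\bar\theta)\big)^2\le18L\,\mathcal E(x).$$

*Proof.* The first claim follows by taking $\theta'=\theta$ in (3). By Lemma 1(d), $\mathcal E=V_0-F$, and a point $(\bar\theta,\bar\psi)$ attaining $V_0(x)$ satisfies $F(\bar\theta,\bar\psi)=W(\bar\theta)$. Inequality (9) with $x'=x$ gives the bound on the distances. Finally, $\bar\theta$ attains the maximum in (3), so $3(\bar\theta-\theta)\in\partial W(\bar\theta)$. ∎

From now on $\gamma\ge300$, $\alpha=3/\gamma$ and $V=V_\alpha$. Two elements of $\Psi$ are at distance at most $2$, so on $E$ we have

$$0\le W\le V_0\le V\le1.02.\tag{10}$$

**Lemma 3.** *Let $x\in E$ and let $\hat x$ attain $V(x)$. For every $w=(\xi,u)$,*

$$V(x+w)\le V(x)+Dq(x-\hat x)[w]+3|\xi|^2+\tfrac3\gamma\|u\|^2.\tag{11}$$

*For every $(G,R)\in S(x)$,*

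$$Dq(x-\hat x)\big[(-G,\gamma R)\big]\le-\tfrac32\,\mathcal E(x).\tag{12}$$

*Proof.* For $x'\in E$, expand

$$q(x+w-x')=q(x-x')+Dq(x-\hat x)[w]+Dq(\hat x-x')[w]+q(w).$$

Young's inequality gives

$$Dq(\hat x-x')[w]\le\tfrac12|\theta'-\hat\theta|^2+\tfrac1{100}\|\psi'-\hat\psi\|^2+\tfrac92|\xi|^2+25\alpha^2\|u\|^2 .$$

Add $F(x')$ to the expansion, use (9), and maximize over $x'$. Since $25\alpha^2+\frac\alpha2\le\alpha$, we obtain (11).

Now let $v=(G,R)$. Since $\alpha\gamma=3$, the left-hand side of (12) equals $3\langle v,x-\hat x\rangle$. Integrating (5) with $w=\hat x-x$ gives

$$\begin{aligned}\langle v,x-\hat x\rangle&\le F(x)-F(\hat x)+\tfrac12|\theta-\hat\theta|^2\\&=F(x)-V(x)-|\theta-\hat\theta|^2+\tfrac\alpha2\|\psi-\hat\psi\|^2 .\end{aligned}$$

By (9) with $x'=x$, the last term is at most $\frac12\big(V(x)-F(x)\big)$. Thus $\langle v,x-\hat x\rangle\le-\frac12\big(V(x)-F(x)\big)\le-\frac12\mathcal E(x)$. ∎

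### 4.2 Convergence of the flow

*Proof of Theorem 1.* Since the costs lie in $[0,1]$, every assignment satisfies

$$\psi_i-\psi_j>1\quad\Longrightarrow\quad p_j\le p_i .\tag{13}$$

So $\psi_i-\psi_j$ cannot increase while it exceeds $1$. The sum of the $\psi_i$ is constant, and therefore $x_t$ stays in $E$.

The function $V-q$ is a finite-valued supremum of affine functions, so $V$ is locally Lipschitz. By (11) and (12), at almost every time

$$\frac d{dt}V(x_t)\le-\tfrac32\,\mathcal E(x_t).$$

The integral bound follows from (10).

The functions $F$ and $W$ are Lipschitz, hence so is $\mathcal E$, and the speed of (2) is bounded. Thus $t\mapsto\mathcal E(x_t)$ is nonnegative, Lipschitz and integrable, and it tends to zero. At a limit point we have $\mathcal E=0$, and Proposition 3 concludes the proof. ∎

### 4.3 A single-sample algorithm

The quadratic bound (11) allows us to discretize the flow without any smoothness of $F$. Fix a Borel rule that selects a minimizer in (1) for each $(x,z)$.

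> **Algorithm 1.** Choose $\theta^0$ and set $\psi^0=0$. For $t=0,1,\dots$:
>
> 1. Draw an independent sample $Z\sim\zeta$ and compute the minimizer $p$ in (1) at $(x^t,Z)$.
> 2. Set $\theta^{t+1}=\theta^t-\tau_t\sum_ip_i\nabla_\theta c_i(\theta^t,Z)$.
> 3. Set $\psi_i^{t+1}=\psi_i^t+\gamma\tau_t(1-np_i)$ for all $i$.

Step 3 is one iteration of the dual ascent of [11], with Euclidean step $n\gamma\tau_t$. The same vector $p$ is used in both updates.

**Theorem 3.** *Assume Hypothesis 1. Let $\gamma\ge300L^2$, and let the deterministic steps satisfy $0<\tau_t\le L/(n\gamma)$. Then $x^t\in E$ for all $t$, and for every $T$,*

$$\sum_{t<T}\tau_t\,\mathbf E\big[\mathcal E(x^t)\big]\le1+2\gamma n\sum_{t<T}\tau_t^2 .\tag{14}$$

*If $\sum\tau_t=\infty$ and $\sum\tau_t^2<\infty$, then $\mathcal E(x^t)\to0$ almost surely.*

*Proof.* One iteration increases $\psi_i-\psi_j$ by at most $n\gamma\tau_t\le1$. By (13), it does not increase this difference when the difference exceeds $1$. The sum of the $\psi_i$ is preserved, so $x^t\in E$.

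Let $(\xi,u)=x^{t+1}-x^t$. Then $|\xi|^2\le2\tau_t^2$ and

$$\|u\|^2=\gamma^2\tau_t^2\Big(n\sum_ip_i^2-1\Big)\le\gamma^2\tau_t^2(n-1).$$

The conditional mean of $(\xi,u)$ is $\tau_t(-G,\gamma R)$ for some $(G,R)\in S(x^t)$. Lemma 3 therefore gives

$$\mathbf E\big[V(x^{t+1})\mid x^t\big]\le V(x^t)-\tfrac32\tau_t\,\mathcal E(x^t)+3\gamma n\tau_t^2 .$$

Summing and using (10) proves (14).

Under the additional conditions, $\sum\tau_t\mathcal E(x^t)<\infty$ almost surely, so $\liminf\mathcal E(x^t)=0$. We also have $|\mathcal E(x^{t+1})-\mathcal E(x^t)|\le C\tau_t$ for a deterministic constant $C$. For any $\eta>0$, each passage of $\mathcal E(x^t)$ from above $2\eta$ to below $\eta$ contributes at least $\eta^2/C$ to the series. There are only finitely many such passages, so $\mathcal E(x^t)\to0$. ∎

**Discussion.** Take $\gamma=300L^2$, $T\ge300n$ and the constant step $\tau=(\gamma nT)^{-1/2}$. Then (14) gives

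$$\frac1T\sum_{t<T}\mathbf E\big[\mathcal E(x^t)\big]\le52\,L\sqrt{n/T}.$$

Let $0<\varepsilon\le L$. By Proposition 3, after $T=O(nL^4\varepsilon^{-4})$ iterations a uniformly chosen iterate is, in mean square, within $\varepsilon/L$ of a point where $W$ has a subgradient of norm at most $\varepsilon$. The implied constant is absolute.

The factor $n$ in the iteration count is needed for this algorithm to make $\mathcal E$ small. Take $\lambda=0$, $n\ge4$, constant costs $c_i=Li/n$, and a rule that selects a single index. Then $\mathcal E=\frac1n\sum_i(a_i-\min a)$, where $a_i=c_i-\psi_i$. During the first $n/2$ iterations, at least $n/2$ indices have never been selected, and they share the same value of $\psi_i$. Their values $a_i$ are at least $L/n$ apart, so $\mathcal E\ge L/16$.

### 4.4 Continuous data distributions

Since Theorem 1 does not involve $n$, it passes to the limit. Let $\nu$ be a probability measure on a compact metric space $\mathcal Y$, and let $\lambda>0$. Write $c_y(\theta,z)=c(g_\theta(z),y)$. For $\psi\in\mathscr C(\mathcal Y)$, put

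$$\varphi_x(z)=-\lambda\log\int e^{(\psi(y)-c_y)/\lambda}d\nu(y),\qquad\varrho_x(z,y)=e^{(\psi(y)+\varphi_x(z)-c_y)/\lambda}.$$

Let $F=\int\varphi_x\,d\zeta+\int\psi\,d\nu$, so that $W=\sup_\psi F$ is the regularized transport cost [12]. Define $\mathcal E$ by (3). The flow becomes

$$\dot\theta=-\iint\nabla_\theta c_y\,\varrho_x\,d\nu\,d\zeta,\qquad\dot\psi(y)=\gamma\Big(1-\int\varrho_x(z,y)\,d\zeta(z)\Big).\tag{15}$$

**Corollary 1.** *Suppose that Hypothesis 1 holds for all the costs $c_y$, that $\|\nabla^2_\theta c_y\|\le L$, and that $c_y$ and $\nabla_\theta c_y$ are continuous in $(\theta,z,y)$. If $\gamma\ge300L^2$, the solution of (15) with $\psi_0=0$ satisfies $\int_0^\infty\mathcal E(x_t)\,dt\le1$.*

*Proof.* Denote the vector field in (15) by $\mathcal V_\nu$. It is bounded and Lipschitz on subsets of $\mathbf R^d\times\mathscr C(\mathcal Y)$ where $\psi$ is bounded, uniformly in $\nu$. The integral $\int\psi_t\,d\nu$ stays zero, and the argument following (13) gives $\|\psi_t\|_\infty\le1$. The solution is therefore unique and global.

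Choose empirical measures $\nu_n$ that converge weakly to $\nu$. Let $x^n_t$ be the corresponding solutions with the same initial point. Their restrictions to the data points solve (2), so Theorem 1 applies to them.

By dominated convergence, $\mathcal V_{\nu_n}(x)\to\mathcal V_\nu(x)$ and $F_{\nu_n}(x)\to F_\nu(x)$ for each $x$. Grönwall's lemma gives $x_t^n\to x_t$, and hence $F_{\nu_n}(x_t^n)\to F_\nu(x_t)$. The first term of (3) is a supremum over $(\theta',\psi')$ of quantities that converge, so

$$\mathcal E_\nu(x_t)\le\liminf_n\mathcal E_{\nu_n}(x_t^n).$$

Fatou's lemma concludes the proof. ∎

## 5 Conclusion and discussion

For a smooth generator with a Gaussian latent variable, a single ratio of order $L^2$ drives descent-ascent to stationarity on every dataset, with or without entropic regularization. This order cannot be improved. The failure of the gradient formula found in [16] is thus compatible with convergence, and on that counterexample the flow converges as soon as $\gamma>1$. Regularity in the latent variable is what keeps the ratio bounded: without it, a ratio of order $n^2$ can be necessary.

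The results concern critical points, which need not be global minimizers, and we have not optimized the constant $300$. Algorithm 1 uses the same assignment in both updates, so the analysis does not cover inner loops with separate samples or adaptive optimizers. Hypothesis 1 also excludes ReLU activations and, in general, the cost $|x-y|$. Whether a ratio independent of the dataset exists in these cases remains open.
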